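\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{sp}

\title{The Exact Rate of Convergence of Direct Gradient Methods in the Mixed Derivative Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik showed that the direction of steepest descent of an integral functional on a box has a closed form, if
increments are measured by the $L_2$-norm of their full mixed derivative. We determine how fast methods built on this
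direction can converge. For the Dirichlet integral in any dimension $n \ge 2$, the worst-case error of the best such
method after $N$ steps is asymptotic to $C (N \ln N)^{-2}$, whereas the general theory gives $O(N^{-2})$. We compute
$C$, which depends on the commensurability of the areas of the faces of the box, and we find the exact asymptotics of
the error for the torsion problem. The logarithmic acceleration survives bounded off-diagonal and zero order terms, but
can be destroyed by a variable diagonal coefficient. The proofs rest on asymptotically sharp polynomial inequalities
on a countable compact set.
\end{abstract}

\section{Introduction}

Let $\Omega = \prod_{i = 1}^n (0, \ell_i)$ with $n \ge 2$, and consider the model problem
\begin{equation} \label{Problem}
  \min \: \mathcal{I}(u) = \int_{\Omega} \Big( \frac12 |\nabla u|^2 - g u \Big) dx \quad \text{subject to} \quad
  u \in u_0 + W^{1, 2}_0(\Omega),
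\end{equation}
where $g \in L_2(\Omega)$ and $u_0 \in W^{1,2}(\Omega)$. Dolgopolik \cite{Dolgopolik} proposed to solve this and much
more general variational problems by descent in the space $M^{n,2}_0(\Omega)$, the completion of $C_0^\infty(\Omega)$
in the norm $\| D_1 \dots D_n u \|_2$. Unlike the usual Sobolev gradient \cite{Neuberger}, the gradient in this space
is obtained by integration alone. Almost any first order method can therefore be run in it. For the convergence of
the resulting methods, \cite{Dolgopolik} refers to the general theory.

For convex quadratic functionals that theory bounds the error of the conjugate gradient method after $N$ steps by
$O(N^{-2})$, provided the minimum is attained. This bound and its versions under source conditions cannot be improved
for general Hessians \cite{NemPolyak, Hanke}. Better rates are known for compact Hessians with power decay of
eigenvalues, and their sharpness was proved by Velikanov and Yarotsky \cite{VelYar}. Potential theory has been used
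to describe superlinear convergence for invertible operators \cite{Nevanlinna} and for sequences of matrices
\cite{BeckKuij}. None of these refinements applies to problem \eqref{Problem} in $M^{n,2}_0(\Omega)$. Its Hessian is
neither compact nor boundedly invertible, and has a countable spectrum with infinitely many limit points.

Our purpose is to find the true rate of the best method that uses Dolgopolik's direction. Let $\mathcal{E}_N$ be its
worst error in the value of $\mathcal{I}$ after $N$ steps, when the initial error lies in the unit ball of
$M^{n,2}_0(\Omega)$. We prove that $(N \ln N)^2 \mathcal{E}_N$ has a positive limit for every box, and we compute the
limit. For a rectangle the answer is
\begin{equation} \label{Rectangle}
  \mathcal{E}_N \sim \frac{\big( \ell_1 + \ell_2 - \gcd(\ell_1, \ell_2) \big)^2}{32 \, N^2 \ln^2 N},
\end{equation}
where $\gcd$ is the greatest common measure, equal to zero for incommensurable numbers. The logarithm is also present
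in individual problems. For the torsion problem ($g = 1$, $u_0 = 0$) the error is asymptotic to an explicit multiple
of $(N \ln N)^{-(n + 2)/(n - 1)}$.

These results require solving extremal problems for polynomials on a set of zero capacity. Asymptotically sharp Markov
and Schur inequalities \cite{Totik, KNT} and edge asymptotics of Christoffel functions \cite{DankaTotik} are known for
sets that contain an interval adjacent to the point in question. Eichinger, Luki\'c and Woracek \cite{ELW} obtained
the limiting shape of extremal polynomials for all regularly varying measures, including discrete ones. Their scale,
however, is expressed through the Christoffel function, which is the quantity we have to find. From this literature
we borrow Totik's idea of composing with a polynomial mapping \cite{Totik}, an estimate for Chebyshev polynomials from
\cite{CSZ}, and the passage to entire functions of exponential type used by Lubinsky \cite{Lubinsky}.

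Section~\ref{Sec_Informal} explains informally why a logarithm appears. Section~\ref{Sec_Spectrum} describes the
spectrum of the Hessian, and Section~\ref{Sec_Polynomials} contains the two main theorems on polynomials. The rates of
convergence are derived in Section~\ref{Sec_Rate}. The Conclusion lists the limitations of the results and some open
questions.

\section{Where Does the Logarithm Come From?}
\label{Sec_Informal}

This section is heuristic and is not used in the proofs. Let $\Omega = (0, \pi)^2$. The eigenvalues of the Hessian are
then $j^{-2} + k^{-2}$ with $j, k \in \mathbb{N}$. A method that makes $N$ steps corresponds to a polynomial $p$ of
degree $N$ with $p(0) = 1$, and its worst error is the supremum of $\lambda p(\lambda)^2 / 2$ over the eigenvalues.

Suppose first that the spectrum is a finite union of intervals with left endpoint $0$. In the variable
$s = \lambda^{-1/2}$ it becomes a system of slits on the real axis. Let $H$ be the positive harmonic function that
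vanishes on the slits and grows like $|\im s|$. For small $t$ the best polynomial satisfies
$p(t^2) \approx \sin(\tau t) / (\tau t)$ with $\tau = 2 N H(0)$, so the error is about $1 / (2 \tau^2)$.

Now fix $j$. The eigenvalues $j^{-2} + k^{-2}$ with $k \ll N$ are few, and can be annihilated at little cost. Those
with $k \gg N$ are too dense to be resolved by $p$, and act as an interval of length $\eps = N^{-2}$. Thus $p$ sees a
row of short slits at the nonzero integers $s$. For the model system $\{ |\sin \pi s| \le \eps \}$ one has
$$
  H(s) = \frac{1}{\pi} \Big| \im \arccos \frac{\sin \pi s}{\eps} \Big| \approx \frac{1}{\pi} \ln \frac{1}{\eps}
$$
at real points away from the slits. This is the logarithmic weakness of shielding by thin wires, familiar from the
Faraday cage \cite{Faraday}. It suggests that $\tau = (4 / \pi) N \ln N$.

For a general rectangle there are two rows of slits with different steps. Coinciding slits count only once, which
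accounts for the greatest common measure in \eqref{Rectangle}.

\section{The Spectrum of the Problem}
\label{Sec_Spectrum}

We use standard facts on Green functions and harmonic measure \cite{Ransford} and on entire functions of exponential
type \cite{Boas}. All polynomials are real. The letters $c$ and $C$ denote positive constants that may change from line
to line. They do not depend on the degrees of polynomials or on $\eps$.

\subsection{Main Definitions and Reduction to Polynomials}

Put $\cH = M^{n,2}_0(\Omega)$ and $\| w \|_{\cH} = \| D_1 \dots D_n w \|_2$. Let $L_0$ consist of those
$v \in L_2(\Omega)$ whose integral in each single variable vanishes, and let
$(Tv)(x) = \int_0^{x_1} \dots \int_0^{x_n} v$. By \cite[Theorem~3 and Corollary~1]{Dolgopolik}, $T$ maps $L_0$
isometrically onto $\cH$. The descent direction of \cite{Dolgopolik} is a positive multiple of $-TG(u)$, where
$G(u) \in L_0$ is determined by
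$$
  \int_\Omega G(u) v \, dx = \mathcal{I}'[u](Tv) \quad \forall v \in L_0.
$$
By a \emph{gradient method} we mean any method for which
$$
  u_N \in u_0 + \operatorname{span} \{ TG(u_0), \ldots, TG(u_{N - 1}) \} \quad \forall N \in \mathbb{N}.
$$
The conjugate gradient method minimizes $\mathcal{I}$ over this set at every step.

For later use, let $\mathcal{I}(u) = \frac12 \mathcal{B}(u, u) - \int_\Omega g u \, dx$, where $\mathcal{B}$ is any
bounded symmetric bilinear form on $W^{1,2}(\Omega)$ that is coercive on $W^{1,2}_0(\Omega)$. Let $u^*$ be the
minimizer on $u_0 + W^{1,2}_0(\Omega)$. Define $A \colon W^{1,2}_0(\Omega) \to \cH$ by
$\langle A w, h \rangle_{\cH} = \mathcal{B}(w, h)$ for $h \in \cH$. Then $TG(u) = A(u - u^*)$. The restriction of $A$
to $\cH$ is bounded, self-adjoint and nonnegative, and we denote its spectrum by $\spec A$.

Let $\mathcal{P}_N$ be the set of polynomials $p$ of degree at most $N$ with $p(0) = 1$, and let $w = u_0 - u^*$. Every
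gradient method satisfies $u_N - u^* = p(A) w$ for some $p \in \mathcal{P}_N$. The conjugate gradient method selects
the best $p$ (see \cite{Hanke}), so it is optimal among gradient methods for each $w$. Its error is
\begin{equation} \label{CGError}
  e_N(w) := \mathcal{I}(u_N) - \mathcal{I}(u^*) = \frac12 \min_{p \in \mathcal{P}_N} \mathcal{B}(p(A) w, p(A) w).
\end{equation}
We set $\mathcal{E}_N = \sup \{ e_N(w) \mid w \in \cH, \ \| w \|_{\cH} \le 1 \}$. The following identity is known
(cf.~\cite{Greenbaum}).

\begin{proposition} \label{Prp_Minimax}
One has $\mathcal{E}_N = \frac12 \min_{p \in \mathcal{P}_N} \max_{\lambda \in \spec A} \lambda p(\lambda)^2$.
\end{proposition}

\begin{proof}
If $\nu_w$ is the spectral measure of $w \in \cH$, then $2 e_N(w) = \min_p \int \lambda p^2 \, d\nu_w$. This gives the
inequality ``$\le$''. Suppose that the right-hand side is positive. By the minimax theorem it equals
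$\frac12 \min_p \int \lambda p^2 \, d\nu$ for some probability measure $\nu$ on $\spec A$. The support of $\nu$ must
contain more than $N$ nonzero points. Hence the quadratic form $\int \lambda p^2 \, d\nu$ is positive definite on
polynomials of degree at most $N$, and its minimum over $\mathcal{P}_N$ is weakly continuous at $\nu$. Finally, taking
orthogonal sums of approximate eigenvectors, one represents $\nu$ as a weak limit of measures $\nu_w$ with
$\| w \|_{\cH} = 1$.
\end{proof}

Let $\mathcal{F}$ be the set of even entire functions $f$ of exponential type at most $1$ that are real on $\R$ and
satisfy $f(0) = 1$. Let $\mathcal{F}_0 \subset \mathcal{F}$ consist of the functions
\begin{equation} \label{F0}
  f(z) = \int_{-1}^1 \psi(\xi) e^{i \xi z} \, d\xi, \qquad \psi \in C_0^\infty(-1, 1) \text{ real and even}, \quad
  \int \psi = 1.
\end{equation}
Fix $f_0 \in \mathcal{F}_0$ with $\psi \ge 0$, so that $|f_0| \le 1$ on $\R$. If $f \in \mathcal{F}$ is bounded on $\R$
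and $0 < \delta < 1$, then by the Paley--Wiener theorem
\begin{equation} \label{Smoothing}
  f((1 - \delta) z) f_0(\delta z) \in \mathcal{F}_0.
\end{equation}

\subsection{The Clusters of Eigenvalues}

From now until Section~\ref{Sec_General} we consider problem \eqref{Problem}. For $k \in \mathbb{N}^n$, where
$\mathbb{N} = \{ 1, 2, \ldots \}$, put $\omega_i = \pi k_i / \ell_i$ and
$\varphi_k(x) = \prod_i \sqrt{2 / \ell_i} \sin \omega_i x_i$. The corresponding products of cosines form an
orthonormal basis of $L_0$. Therefore for $w = \sum_k w_k \varphi_k$ one has
$$
  \| w \|_{\cH}^2 = \sum_k (\omega_1 \dots \omega_n)^2 w_k^2, \qquad \mathcal{B}(w, w) = \sum_k |\omega|^2 w_k^2,
$$
and
$$
  A \varphi_k = \lambda_k \varphi_k, \qquad
  \lambda_k = \lambda(\omega) := \frac{|\omega|^2}{(\omega_1 \dots \omega_n)^2}
  = \sum_{i = 1}^n \prod_{j \ne i} \omega_j^{-2}.
$$

Let $\K$ be either $\mathbb{N}$ or the set of odd positive integers. The second case is needed for the torsion problem.
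Let $S_i = \prod_{j \ne i} \ell_j$ be the areas of the faces of $\Omega$, and put
$$
  h_i = \frac{\pi^{n - 1}}{S_i}, \qquad \Lambda_+ = \bigcup_{i = 1}^n h_i \K, \qquad
  \Lambda = \Lambda_+ \cup (-\Lambda_+), \qquad \Sigma = \overline{\{ \lambda_k \mid k \in \K^n \}}.
$$
For $k \in \K^n$ and any index $i$ one has
\begin{equation} \label{Cluster}
  \lambda_k = \frac{1}{a^2} + \frac{b}{k_i^2}, \qquad a = \prod_{j \ne i} \omega_j \in h_i \K, \qquad
  b = \frac{\ell_i^2}{\pi^2 a^2} \sum_{j \ne i} \omega_j^2 \le C.
\end{equation}
In particular, $\Sigma$ contains $0$ and all the points $a^{-2}$, $a \in \Lambda$.

For a nonempty set $J \subset \{ 1, \ldots, n \}$ let $d_J$ be the largest positive number of which all $S_i$,
$i \in J$, are integer multiples. Put $d_J = 0$ if there is no such number. Define
\begin{equation} \label{Density}
  \rho = \frac{1}{\pi^{n - 1}} \sum_J (-1)^{|J| + 1} d_J \quad \text{if } \K = \mathbb{N}, \qquad
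  \rho = \frac{1}{2 \pi^{n - 1}} {\sum_J}' (-1)^{|J| + 1} d_J \quad \text{otherwise}.
\end{equation}
The second sum is over those $J$ for which $d_J > 0$ and all $S_i / d_J$, $i \in J$, are odd.

\begin{lemma} \label{Lm_Lambda}
The set $\Lambda$ has the following properties.
\begin{enumerate}
\item Every bounded interval $I$ contains $\rho |I| + O(1)$ points of $\Lambda$. In particular, $\rho > 0$.

\item For every $r > 0$ there is $\delta > 0$ such that, for any interval $I$ of length at most $2r$, one can remove
at most $n^2$ points from $\Lambda \cap I$ so that the remaining points are more than $\delta$ apart.

\item For every $\rho' > \rho$ there is an entire function $\Phi$ such that $\Phi(0) = 1$, $\Phi = 0$ on $\Lambda$,
$|\Phi(z)| \le C e^{\pi \rho' |\im z|}$, and $\Phi$ decreases on $\R$ faster than any power.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\bigcap_{i \in J} h_i \K$ equals $(\pi^{n - 1} / d_J) \K$ if $d_J > 0$ and $S_i / d_J \in \K$ for all
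$i \in J$. Otherwise it is empty. The first statement follows by inclusion and exclusion.

To prove the second, let $2 \delta$ be less than all nonzero numbers $|a - a'|$ with $a \in h_i \mathbb{Z}$,
$a' \in h_j \mathbb{Z}$, $|a| \le 2r$ and $1 \le i, j \le n$. It suffices to show that for given $i$ and $j$ there is
at most one pair $(a, a') \in (h_i \mathbb{Z} \times h_j \mathbb{Z}) \cap I^2$ with $0 < |a - a'| \le \delta$. For two
different pairs of this kind, the choice of $\delta$ gives $a_1 - a_2 = a_1' - a_2' =: q$ with $0 < |q| \le 2r$.
Translating $(a_1, a_1')$ by a multiple of $q$, one can achieve $|a_1| \le 2r$, which contradicts the choice of
$\delta$.

For the third statement, split the numbers $h_i$ into commensurability classes. Within one class the union of the sets
$h_i \mathbb{Z}$ (of the sets $h_i (2 \mathbb{Z} + 1)$, if $\K \ne \mathbb{N}$) is periodic. It is thus a finite
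disjoint union of progressions $y + q \mathbb{Z}$, $q > 0$. The sets of different classes have no common nonzero points,
so the sum of all the numbers $1/q$ is $\rho$. Multiply together the functions $\sin (\pi (z - y) / q)$, divide by the
monomial that makes the value at $0$ equal to $1$, and multiply by $f_0(\pi (\rho' - \rho) z)$. This gives $\Phi$.
\end{proof}

The scale that governs all our results is
$$
  \tau_N = \frac{4 N \ln N}{\pi \rho}.
$$
For $0 < \eta < 1/3$ and $0 < \eps < 1$ put
$$
  U(\eps, \eta) = [0, \eps^{2 \eta}] \cup
  \big\{ \lambda \ge 0 \bigm| |\lambda - a^{-2}| \le \eps \text{ for some } a \in \Lambda \big\}.
$$
This set is a union of $O(\eps^{-\eta})$ closed intervals. We say that a compact set $X \subset [0, \infty)$
\emph{clusters with exponent} $\varkappa \ge 1/2$ if, for every $\eta \in (0, 1/3)$, the set
$X \setminus U(\eps, \eta)$ has $O(\eps^{- \varkappa - n \eta})$ points as $\eps \to 0$.

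\begin{lemma} \label{Lm_Count}
The number of $k \in \K^n$ with $\lambda_k \notin U(\eps, \eta)$ is $O(\eps^{-1/2 - (n - 1) \eta})$. In particular,
$\Sigma$ clusters with exponent $1/2$.
\end{lemma}

\begin{proof}
Use \eqref{Cluster} with the index $i$ for which $\omega_i$ is largest. Then $\lambda_k \le n a^{-2}$. The inequality
$\lambda_k > \eps^{2 \eta}$ gives $k_j \le C \eps^{-\eta}$ for $j \ne i$, and the inequality
$\lambda_k - a^{-2} > \eps$ gives $k_i \le C \eps^{-1/2}$.
\end{proof}

\section{Polynomials on the Spectrum}
\label{Sec_Polynomials}

We now study polynomials of degree $N$ that are bounded on $\Sigma$, in the variable $z = \tau_N \sqrt{\lambda}$. We
show that they can approximate any function from $\mathcal{F}_0$, and that none of their limits has exponential type
greater than $1$.

\subsection{Construction of Polynomials}

We first construct a bounded polynomial with a large derivative at zero. The function $H$ in the proof is the
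symmetric Martin function of a slit plane (cf.~\cite{Benedicks}).

\begin{proposition} \label{Prp_Steep}
Let $X$ cluster with exponent $\varkappa$, and let $0 < \delta < 1$. For all large $M$ there is a polynomial $P$ of
degree $M$ with only positive zeros such that $P(0) = 1$, $|P| \le 1$ on $X$, and the number
$\sigma = \sqrt{2 |P'(0)|}$ satisfies
$$
  (1 - \delta) \frac{\tau_M}{2 \varkappa} \le \sigma \le M^{1 + \delta / 2}.
$$
\end{proposition}

\begin{proof}
Fix a small $\eta > 0$ and $\rho' > \rho$. Define $\eps$ by $\eps^{- \varkappa - (n + 1) \eta} = M$, and put
$U = U(\eps, \eta)$ and $E = X \cup U$. The set $E$ has $O(M \eps^\eta) = o(M)$ gaps.

Let $P$ be the Chebyshev polynomial of $E$ of degree $M$, normalized by $\max_E |P| = 1$, and let
$E^* = P^{-1}([-1, 1]) \supset E$. We use the following facts, valid for every infinite compact set $E \subset \R$
\cite[Section~1 and Theorems 2.2, 2.4]{CSZ}.
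\begin{itemize}
\item The set $E^*$ lies in the convex hull of $E$, and $|P| = 1$ at the endpoints of this hull.
\item The Green function of the complement of $E^*$ with pole at infinity is $M^{-1} \ln |P + \sqrt{P^2 - 1}|$.
\item The equilibrium measure of $E^*$ assigns mass at most $1 / M$ to each gap of $E$.
\end{itemize}
Thus we may assume that $P(0) = 1$, and all zeros of $P$ are positive. Since $E \setminus U$ is finite, the
equilibrium measure of $E^*$ assigns mass $1 - o(1)$ to $U$. Markov's inequality on $[0, \eps^{2 \eta}]$ gives
$\sigma \le 2 M \eps^{-\eta} \le 2 M^{1 + 2 \eta}$. This is the required upper bound if $\eta < \delta / 4$.

Consider the domain $W = \mathbb{C} \setminus \{ s \ne 0 \mid s^{-2} \in E^* \}$, whose complement is real. Its Green
function $\mathscr{G}$ satisfies
$$
  \mathscr{G}(s, 0) = \frac{1}{2M} \ln \Big| P(s^{-2}) + \sqrt{P(s^{-2})^2 - 1} \Big|.
$$
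Hence $y \mathscr{G}(\pm i y, 0) \to \sigma / (2M)$ as $y \to + \infty$. By the symmetry of $\mathscr{G}$ and Harnack's
theorem, the functions $\frac{y}{2} ( \mathscr{G}(\cdot, iy) + \mathscr{G}(\cdot, -iy) )$ converge along a sequence
$y \to + \infty$ to a harmonic function $H$ on $W$ with $H(0) = \sigma / (2M)$. Since $\mathscr{G}$ dominates the Green
functions of the upper and lower half-planes, $H(z) \ge |\im z|$.

Take $\Phi$ from Lemma~\ref{Lm_Lambda}. We claim that
\begin{equation} \label{PhiSmall}
  |\Phi(s)| \le C \eps^{1 - 3 \eta} \quad \text{whenever } s^{-2} \in U.
\end{equation}
For $|s| \ge \eps^{-\eta}$ this follows from the rapid decrease of $\Phi$. Otherwise $|s^{-2} - a^{-2}| \le \eps$ for
some $a \in \Lambda_+$. Then $a \le 2 \eps^{-\eta}$ and $\big| |s| - a \big| \le s^2 a \eps \le 2 \eps^{1 - 3 \eta}$.
Since $\Phi(\pm a) = 0$ and $\Phi'$ is bounded on $\R$, we obtain \eqref{PhiSmall}.

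For a suitable constant $C_0$ the subharmonic function $\ln |\Phi| - \pi \rho' H - C_0$ is nonpositive in $W$, and its
upper limits at the boundary points $s$ with $s^{-2} \in U$ do not exceed $(1 - 3 \eta) \ln \eps$. The map
$s \mapsto s^{-2}$ carries the harmonic measure of $W$ at $0$ to the equilibrium measure of $E^*$. So these boundary
points have harmonic measure $1 - o(1)$, and the two-constant theorem at $0$ gives
$$
  \pi \rho' \frac{\sigma}{2M} + C_0 \ge (1 - o(1)) (1 - 3 \eta) \ln \frac{1}{\eps}
  = \frac{1 - 3 \eta - o(1)}{\varkappa + (n + 1) \eta} \ln M.
$$
It remains to take $\eta$ and $\rho' - \rho$ small enough.
\end{proof}

We also need a polynomial cut-off. Given $\lambda^* > 0$, define the polynomial $\chi_d \in \mathcal{P}_d$ by
$$
  \chi_d(\lambda^* \sin^2 \theta) = \frac{\sin (2d + 1) \theta}{(2d + 1) \sin \theta}.
$$
Then
\begin{equation} \label{Cutoff}
  |\chi_d(t^2)| \le \min \Big\{ 1, \frac{C}{d t} \Big\} \quad \text{for } 0 < t \le \sqrt{\lambda^*},
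  \qquad \chi_d(t^2) \to 1 \quad \text{as } d t \to 0.
\end{equation}

\begin{theorem} \label{Th_Construction}
Let $X$ cluster with exponent $\varkappa$, and put $\tau = \tau_N / (2 \varkappa)$. For any $f \in \mathcal{F}_0$ and
$K \ge 2$ there are $p_N \in \mathcal{P}_N$ such that $p_N(x^2 / \tau^2) \to f(x)$ locally uniformly on $\R$, and
$$
  |p_N(t^2)| \le C (1 + \tau t)^{-K} \quad \text{for all } t \ge 0 \text{ with } t^2 \in X.
$$
\end{theorem}

\begin{proof}
Let $\psi$ be as in \eqref{F0}, and choose $\delta > 0$ so that its support lies in $[-1 + 3 \delta, 1 - 3 \delta]$.
Take $P$ and $\sigma$ from Proposition~\ref{Prp_Steep} with $M = \lfloor N^{1 - \delta} \rfloor$. Then
$\sigma \le N^{1 - \delta / 2}$, so $m := \tau / \sigma \to \infty$. By the Poisson summation formula,
$$
  R(\cos \theta) := \sum_{l \in \mathbb{Z}} f(m (\theta + 2 \pi l))
  = \frac{1}{m} \sum_{j \in \mathbb{Z}} \psi \Big( \frac{j}{m} \Big) e^{i j \theta}
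$$
defines a polynomial $R$ of degree at most $(1 - 3 \delta) m$. For $0 \le \theta \le \pi$ one has
\begin{equation} \label{RBound}
  R(\cos \theta) = f(m \theta) + O(m^{-K}), \qquad |R(\cos \theta)| \le C (1 + m \theta)^{-K}.
\end{equation}
Let $\lambda^* = 1 + \max X$ and $d = \lfloor N^{1 - \delta / 4} \rfloor$, fix an integer $K' \ge 8 K / \delta$, and put
$$
  p_N = R(1)^{-1} (R \circ P) \, \chi_d^{K'}.
$$
Here $R(1) \to 1$. The degree of $p_N$ is at most
$$
  \frac{(1 - 3 \delta) M \tau_N}{(1 - \delta) \tau_M} + K' d
  = \Big( \frac{1 - 3 \delta}{(1 - \delta)^2} + o(1) \Big) N.
$$
Hence $p_N \in \mathcal{P}_N$ for large $N$.

Let $0 \le t \le 1 / \sigma$. We have $P(\lambda) = \prod_j (1 - \lambda / x_j)$ with $x_j > 0$ and
$\sum_j 1 / x_j = \sigma^2 / 2$. Therefore
$$
  1 - \frac{\sigma^2 t^2}{2} \le P(t^2) \le e^{- \sigma^2 t^2 / 2}.
$$
Thus $P(t^2) = \cos \theta$, where $\sigma t / \sqrt{2} \le \theta \le \pi / 3$, and $\theta \sim \sigma t$ as
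$\sigma t \to 0$. Together with \eqref{Cutoff} and \eqref{RBound}, this proves the convergence, and also the estimate
for $t \le 1 / \sigma$.

If $t > 1 / \sigma$ and $t^2 \in X$, then $|R(P(t^2))| \le C$ and $d t \ge c N^{\delta / 4}$. Hence
$|p_N(t^2)| \le C N^{-2K} \le C (1 + \tau t)^{-K}$.
\end{proof}

\subsection{A Sharp Growth Estimate}

We next show that a polynomial bounded on $\Sigma$ is bounded on a short interval near each cluster. Much finer
estimates of this kind are known for equally spaced points \cite{Rakhmanov}, but the following one is sufficient.

\begin{lemma} \label{Lm_Local}
For every polynomial $p$ of degree at most $N$ there is $x_0 \in [-1, 1]$ such that $|p(0)| \le 2 |p(x)|$ for all real
$x$ with $|x - x_0| \le 1 / (32 N)$.
\end{lemma}

\begin{proof}
Let $p \ne 0$ and $Y = \max_{[-1/2, 1/2]} |p|$. Chebyshev's inequality gives $|p| \le 4^N Y$ on $[-1, 1]$. Put
$q(x) = p(x) (1 - x^2)^N$, and let $x_0$ be a maximum point of $|q|$ on $[-1, 1]$. Since $|q(x_0)| \ge (3/4)^N Y$, we
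have $1 - x_0^2 \ge 3/16$. For $|x - x_0| \le 1/32$ it follows that $1 - x^2 \ge 1/8$, so
$|q'(x)| \le 9 N |q(x_0)|$ by Bernstein's inequality. Therefore, for $|x - x_0| \le 1 / (32 N)$,
\[
  |p(0)| \le |q(x_0)| \le 2 |q(x)| \le 2 |p(x)|. \qedhere
\]
\end{proof}

Let $c_0 > 0$ be a sufficiently small constant depending only on $\Omega$, and put
$$
  \eps = \eps_N = \frac{c_0}{N^2}, \qquad
  E_N = [0, \eps^{3/4}] \cup \bigcup_{a \in \Lambda_+} [a^{-2} + \eps^3, a^{-2} + \eps].
$$

\begin{lemma} \label{Lm_Filling}
Let $N$ be large, $\deg p \le N$ and $\lambda \in E_N \setminus \{ 0 \}$. Then $|p(\lambda)| \le 2 |p(\lambda_k)|$ for
some $k \in \K^n$. If $\lambda \ge 2 \eps$, one can take $|k| \le C N^3$. In particular,
$\max_{E_N} |p| \le 2 \max_{\Sigma} |p|$.
\end{lemma}

\begin{proof}
The points $a^{-2}$ accumulate at $0$ and divide $[0, \eps^{3/4}]$ into parts of length $O(\eps^{9/8}) = o(\eps)$.
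Hence in all cases $\lambda = a^{-2} + \xi$ with $a \in \Lambda_+$ and $0 < \xi \le \eps$. If $\lambda \ge 2 \eps$, one
can ensure $\xi \ge \eps^3$, and necessarily $a \le \eps^{-1/2}$.

Write $a = h_i m$ with $m \in \K$. Put $k_j = m$ for one index $j \ne i$, and let the other components of $k$, except
$k_i$, be equal to $1$. Then \eqref{Cluster} holds with this $a$ and with $c \le b \le C$. Given
$y \in [\xi / 2, 3 \xi / 2]$, choose $k_i \in \K$ with $|k_i - \sqrt{b / y}| \le 1$. Then $k_i \le C \xi^{-1/2}$ and
$$
  \Big| \frac{b}{k_i^2} - y \Big| \le C \xi^{3/2} \le \frac{\xi}{64 N},
$$
provided $c_0$ is small. It remains to apply Lemma~\ref{Lm_Local} to the polynomial $p(\lambda + \xi x / 2)$ and to take
$y = \xi + \xi x_0 / 2$.
\end{proof}

\begin{theorem} \label{Th_Growth}
Let $\delta > 0$. For all large $N$, every polynomial $p$ of degree at most $N$ satisfies
$$
  |p(t^2)| \le e^{(1 + \delta) \tau_N |\im t|} \max_{E_N} |p| \qquad \forall t \in \mathbb{C}, \ |t| \le N^{-4/5}.
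$$
\end{theorem}

\begin{proof}
Fix $\rho' \in (0, \rho)$. For $x_0 \in \R$ and $r \ge 2$, let $Z$ be the separated subset of
$\Lambda \cap (x_0 - r + 1, x_0 + r - 1)$ provided by Lemma~\ref{Lm_Lambda}. By the first statement of that lemma,
\begin{equation} \label{ZSum}
  \sum_{a \in Z} \ln \frac{r}{|a - x_0| + 1}
  = \int_0^{r - 1} \frac{\# \{ a \in Z \mid |a - x_0| \le y \}}{y + 1} \, dy \ge 2 \rho r - C \ln r,
\end{equation}
where $C$ does not depend on $x_0$ and $r$. Fix $r$ so large that the right-hand side is at least $2 \rho' r$.

If $t$ is real, then $t^2 \in E_N$ and there is nothing to prove. We may thus assume that $s = 1 / t$ lies in the upper
half-plane. Let $\mathscr{G}$ be the Green function of $W = \mathbb{C} \setminus \{ z \ne 0 \mid z^{-2} \in E_N \}$.
The complement of $W$ consists of finitely many nondegenerate real intervals, and contains all real $x$ with
$|x| \ge \eps^{-3/8}$. Let $v = \mathscr{G}(\cdot, s)$, extended by zero outside $W$. This function is continuous and
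subharmonic in $\mathbb{C} \setminus \{ s \}$. Put $m = \max_{\R} v = v(x_0)$, and note that
$|x_0| < \eps^{-3/8} = o(|s|)$. The maximum principle, applied to $\ln |p(z^{-2})| - 2 N \mathscr{G}(z, 0)$, and the
symmetry of $\mathscr{G}$ give
\begin{equation} \label{BW}
  |p(t^2)| \le e^{2 N v(0)} \max_{E_N} |p| \le e^{2 N m} \max_{E_N} |p|.
\end{equation}

Let us estimate $m$. In the lower half-plane $v \le m$, while in the upper one
$$
  v(z) \le m + \ln \Big| \frac{z - \overline{s}}{z - s} \Big| \le m + \frac{2 \im z \im s}{|z - s|^2}.
$$
Consequently, on the closure of the disc $\Delta = \{ |z - x_0| < r \}$,
$$
  v(z) \le m + 2 \alpha \max \{ \im z, 0 \}, \qquad
  \alpha := \frac{\im s}{(|s| - \eps^{-3/8} - r)^2} = (1 + o(1)) |\im t|,
$$
where the $o(1)$ is uniform in $t$. Let $H \ge 0$ be the harmonic function in $\Delta$ with boundary values
$2 \alpha \max \{ \im z, 0 \}$. Then $H(x_0) = 2 \alpha r / \pi$.

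For $a > 0$ put $I_a = [a - 2 c \eps, a - c \eps]$ and $I_{-a} = - I_a$, where $c$ is a small constant. Take the set
$Z$ corresponding to $x_0$. If $a \in Z$ and $x \in I_a$, then $\min \Lambda_+ \le |a| \le 2 \eps^{-3/8}$, whence
$$
  \eps^3 \le 2 c \eps |a|^{-3} \le x^{-2} - a^{-2} \le \eps.
$$
Thus $v = 0$ on $I_a$. Let $\mathscr{G}_\Delta$ be the Green function of $\Delta$, and define
$$
  V(z) = \sum_{a \in Z} \frac{1}{|I_a|} \int_{I_a} \mathscr{G}_\Delta(z, x) \, dx.
$$
We have $\mathscr{G}_\Delta(z, x) \le \ln (2r / |z - x|)$. The number of points of $Z$ is bounded, and their mutual
distances are bounded below, independently of $N$ and $x_0$. So at any point $z$ all terms of the sum but one are
bounded, and $V \le L := \ln (1 / \eps) + C$. On the other hand, $\mathscr{G}_\Delta(x_0, x) = \ln (r / |x - x_0|)$,
and \eqref{ZSum} gives $V(x_0) \ge 2 \rho' r$.

The function $v + m V / L - H$ is continuous on $\overline{\Delta}$ and subharmonic in
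$\Delta \setminus \bigcup_{a \in Z} I_a$. It does not exceed $m$ on $\partial \Delta$ or on the intervals $I_a$. Hence it
does not exceed $m$ at $x_0$, that is, $2 \rho' r m / L \le 2 \alpha r / \pi$. We conclude that
$$
  2 N m \le \frac{2 N L \alpha}{\pi \rho'} = (1 + o(1)) \frac{\rho}{\rho'} \tau_N |\im t|.
$$
Taking $\rho'$ close to $\rho$ and using \eqref{BW}, we obtain the result.
\end{proof}

\section{The Rate of Convergence}
\label{Sec_Rate}

\subsection{The Worst Case}

In this subsection $\K = \mathbb{N}$, so that $\Sigma = \spec A$. For $\beta > 0$ put
$$
  C_\beta = \inf_{f \in \mathcal{F}} \sup_{x > 0} x^\beta |f(x)|.
$$

\begin{theorem} \label{Th_Worst}
For every $\beta > 0$ one has $0 < C_\beta < \infty$ and
\begin{equation} \label{Schur}
  \lim_{N \to \infty} \tau_N^\beta \min_{p \in \mathcal{P}_N} \max_{\lambda \in \Sigma}
  \lambda^{\beta / 2} |p(\lambda)| = C_\beta.
\end{equation}
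Moreover, $C_1 = 1$. Consequently, for problem \eqref{Problem} on any box of dimension $n \ge 2$,
$$
  \mathcal{E}_N \sim \frac{1}{2 \tau_N^2}
  = \frac{\big( \sum_J (-1)^{|J| + 1} d_J \big)^2}{32 \, \pi^{2n - 4} \, N^2 \ln^2 N}.
$$
\end{theorem}

\begin{proof}
Denote the expression under the limit sign by $y_N$. By Lemma~\ref{Lm_Count} and Theorem~\ref{Th_Construction} with
$K > \beta$, one has $\limsup y_N \le \sup_{x > 0} x^\beta |f(x)|$ for every $f \in \mathcal{F}_0$. In view of
\eqref{Smoothing}, $\limsup y_N \le C_\beta < \infty$.

Let $p_N$ be extremal, and let $Y_N = \max_\Sigma |p_N| \ge 1$ be attained at $x_N^2 / \tau_N^2$, $x_N \ge 0$. The
points $x_N$ are bounded, since $x_N^\beta Y_N \le y_N$. By Lemma~\ref{Lm_Filling} and Theorem~\ref{Th_Growth}, the
functions $p_N(z^2 / \tau_N^2) / Y_N$ form a normal family in $\mathbb{C}$. Pass to a subsequence along which
$y_N \to y := \liminf y_N$, $Y_N \to Y \in [1, \infty]$, and these functions converge to an entire function $f$. Then
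$|f(z)| \le 2 e^{|\im z|}$, and $|f| = 1$ at a limit point of $\{ x_N \}$.

Every $x > 0$ is a limit of points $\tau_N / a_N$ with $a_N \in \Lambda_+$, and $a_N^{-2} \in \Sigma$. Therefore
$x^\beta |f(x)| \le y / Y$ for all $x > 0$. Since $f \not\equiv 0$, it follows that $y > 0$ and $Y < \infty$. Then
$Y f \in \mathcal{F}$, so $C_\beta \le y$. This proves \eqref{Schur} and the positivity of $C_\beta$.

Bernstein's inequality for the function $z f(z)$ at $0$ gives $C_1 \ge 1$, and $f(z) = z^{-1} \sin z$ gives equality.
The last statement now follows from Proposition~\ref{Prp_Minimax} and \eqref{Density}.
\end{proof}

The same tools give an asymptotically sharp Markov inequality.

\begin{corollary}
The maximum of $|p'(0)|$ over polynomials of degree at most $N$ with $|p| \le 1$ on $\Sigma$ is asymptotic to
$\tau_N^2 / 2$. For the set $\{ j^{-2} + k^{-2} \mid j, k \in \mathbb{N} \}$ it is asymptotic to
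$8 \pi^{-2} N^2 \ln^2 N$.
\end{corollary}

\begin{proof}
The lower bound is given by Proposition~\ref{Prp_Steep}. If $|p_N| \le 1$ on $\Sigma$, then, as above, the functions
$p_N(z^2 / \tau_N^2)$ form a normal family, and each limit $f$ has type at most $1$ and satisfies $|f| \le 1$ on $\R$.
Bernstein's inequality gives $|f''(0)| \le 1$, so $\limsup 2 |p_N'(0)| / \tau_N^2 \le 1$. The last statement is the
case $\Omega = (0, \pi)^2$, in which $\rho = 1$.
\end{proof}

\begin{remark}
(i) The constant in Theorem~\ref{Th_Worst} is a discontinuous function of the box. It equals $1/32$ for the unit
square, and is close to $1/8$ for every nearby rectangle with incommensurable sides.

\noindent (ii) Other values of $\beta$ correspond to source conditions. The proof of Proposition~\ref{Prp_Minimax}
works with the weight $\lambda^\beta$. Hence the supremum of $e_N(w)$ over all $w$ with
$\sum_k \lambda_k^{-\beta} |\omega|^2 w_k^2 \le 1$ is asymptotic to $C_\beta^2 \tau_N^{-2 \beta} / 2$, while the general
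bound \cite{NemPolyak, VelYar} is $O(N^{-2 \beta})$. For $\beta < 1$ this class contains initial errors that do not
belong to $M^{n,2}_0(\Omega)$.
\end{remark}

\subsection{The Torsion Problem}

Let $g = 1$ and $u_0 = 0$, and let $\K$ be the set of odd positive integers. Accordingly, $\rho$ and $\tau_N$ are now
defined by the second formula in \eqref{Density}. Expanding $g$ in the functions $\varphi_k$, one finds from
\eqref{CGError} that
$$
  e_N = \frac12 \min_{p \in \mathcal{P}_N} \sum_{k \in \K^n} \mu_k p(\lambda_k)^2, \qquad
  \mu_k = \frac{8^n}{|\Omega|} \Psi(\omega), \qquad \Psi(\omega) = \frac{1}{|\omega|^2 (\omega_1 \dots \omega_n)^2}.
$$
Put
$$
  \mu(t) = \sum_{k \in \K^n \colon \lambda_k \le t^2} \mu_k, \qquad \gamma = \frac{n + 2}{n - 1}, \qquad
  b_n = \frac{2^{n + 1} \, \Gamma\big( \frac{\gamma - 1}{2} \big)^n}
  {\pi^n (n + 2) \, \Gamma\big( \frac{n (\gamma - 1)}{2} \big)}.
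$$

\begin{lemma} \label{Lm_Measure}
There is $\alpha > 0$ such that $\mu(t) = b_n t^\gamma + O(t^{\gamma + \alpha})$ as $t \to +0$.
\end{lemma}

\begin{proof}
Let $X(t) = \{ \omega \in (0, \infty)^n \mid \lambda(\omega) \le t^2 \}$, and let $\mathbb{S}_+$ be the positive part of
the unit sphere. For $0 \le q < \gamma - 1$, polar coordinates give
\begin{equation} \label{Polar}
  \int_{X(t)} \frac{\Psi(\omega)}{\omega_i^q} \, d\omega = \frac{t^{\gamma + q / (n - 1)}}{n + 2 + q}
  \int_{\mathbb{S}_+} \theta_i^{-q} (\theta_1 \dots \theta_n)^{\gamma - 2 + q / (n - 1)} \, d\theta < \infty.
\end{equation}
For $q = 0$ the integral over $\mathbb{S}_+$ equals
$2^{1 - n} \Gamma(\frac{\gamma - 1}{2})^n / \Gamma(\frac{n (\gamma - 1)}{2})$. Thus
$(4 / \pi)^n \int_{X(t)} \Psi = b_n t^\gamma$.

The cells $Q_k = \prod_i (\pi (k_i - 1) / \ell_i, \pi (k_i + 1) / \ell_i)$, $k \in \K^n$, tile the positive orthant,
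and $\mu_k$ is $(4 / \pi)^n |Q_k|$ times the value of $\Psi$ at the centre of $Q_k$. Let $R = t^{-1 / (2n - 2)}$, and
fix $q \in (0, \gamma - 1)$.

The cells with $\min_i k_i < R$ lie in the set $\{ \min_i \omega_i \le C R \}$. By \eqref{Polar}, they contribute
$O(t^\gamma R^{-q})$ to $\int_{X(2t)} \Psi$. They also contribute $O(t^\gamma R^{-q})$ to $\mu(t)$. Indeed, on the part
of $Q_k$ where every coordinate exceeds that of the centre, $\lambda(\omega) \le \lambda_k$ and $\Psi$ is comparable to
its value at the centre.

On each of the other cells, $\Psi$ and $\lambda$ vary by a factor $1 + O(1 / R)$. Their contribution to $\mu(t)$
therefore lies between the integrals of $(1 \pm C / R) (4 / \pi)^n \Psi$ over the parts of $X((1 \pm C / R) t)$ that
they cover. Hence $\mu(t) = b_n t^\gamma (1 + O(R^{-1} + R^{-q}))$.
\end{proof}

We also need the classical identity
\begin{equation} \label{Hankel}
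  \min_{f \in \mathcal{F}} \int_0^\infty f(x)^2 \, d(x^\gamma) = 2^\gamma \, \Gamma(1 + \gamma / 2)^2 =: m_\gamma.
\end{equation}
It follows from the Paley--Wiener theorem for the Hankel transform \cite{Griffith}, which reads as follows. Put
$j(x) = x^{1 - \gamma / 2} J_{\gamma / 2 - 1}(x)$. The even entire functions of type at most $1$ in
$L_2((0, \infty), x^{\gamma - 1} dx)$ are exactly the functions
$f(x) = \int_0^1 \psi(\xi) j(x \xi) \xi^{\gamma - 1} d\xi$ with $\psi \in L_2((0, 1), \xi^{\gamma - 1} d\xi)$, and the
norms of $f$ and $\psi$ coincide. Since $j(0) = 2^{1 - \gamma / 2} / \Gamma(\gamma / 2)$, the Cauchy--Schwarz inequality
gives \eqref{Hankel}. The minimizer corresponds to a constant $\psi$ and is bounded on $\R$.

\begin{theorem} \label{Th_Torsion}
For the torsion problem on any box of dimension $n \ge 2$, the conjugate gradient method satisfies
$$
  \mathcal{I}(u_N) - \mathcal{I}(u^*) \sim \frac{b_n}{2} \, \Gamma\Big( 1 + \frac{\gamma}{2} \Big)^2
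  \Big( \frac{\pi \rho}{2 N \ln N} \Big)^\gamma.
$$
For the unit square the right-hand side is $1 / (512 \pi N^4 \ln^4 N)$.
\end{theorem}

\begin{proof}
Let $\nu_N$ be the measure on $[0, \infty)$ with distribution function $\tau_N^\gamma \mu(x / \tau_N)$. We have to show
that
$$
  y_N := 2 \tau_N^\gamma e_N = \min_{p \in \mathcal{P}_N} \int p(x^2 / \tau_N^2)^2 \, d\nu_N(x) \to b_n m_\gamma.
$$
By Lemma~\ref{Lm_Measure}, $\nu_N([0, x]) \le C x^\gamma$ for all $x$. Fix $\theta \in (0, 1/5)$ with
$\theta (\gamma + \alpha) < \alpha$. Then the same lemma gives
\begin{equation} \label{NuLocal}
  \nu_N([0, x]) = b_n x^\gamma + o(1) \quad \text{uniformly for } 0 \le x \le N^\theta + 1.
\end{equation}
Theorem~\ref{Th_Construction} with $2K > \gamma$ now yields $\limsup y_N \le b_n \int_0^\infty f^2 \, d(x^\gamma)$ for
every $f \in \mathcal{F}_0$. Applying \eqref{Smoothing} to the minimizer in \eqref{Hankel}, we get
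$\limsup y_N \le b_n m_\gamma$.

For the lower bound, let $p_N$ be extremal. Since $\mu_k p_N(\lambda_k)^2 \le 2 e_N \le C$ and
$\mu_k \ge c |k|^{-2n - 2}$, we have $|p_N(\lambda_k)| \le C |k|^{n + 1}$. Fix an integer $K > (9n + 9) / \theta$, take
$\lambda^* = 1 + \max \Sigma$, and put
$$
  d = \lfloor N^{1 - \theta / 2} \rfloor, \qquad N' = N + K d, \qquad q_N = p_N \chi_d^K \in \mathcal{P}_{N'}, \qquad
  f_N(z) = q_N(z^2 / \tau_N^2).
$$
Then $\tau_{N'} \sim \tau_N$ and $\int f_N^2 \, d\nu_N \le y_N \le C$.

Let us show that $Y_N = \max_{E_{N'}} |q_N|$ is bounded. Suppose that $t \ge N^\theta / \tau_N$ and $t^2 \in E_{N'}$. For
large $N$ we then have $t^2 \ge 2 \eps_{N'}$ and $d t \ge N^{\theta / 3}$. By Lemma~\ref{Lm_Filling} and \eqref{Cutoff},
$$
  |q_N(t^2)| \le C N^{3n + 3 - K \theta / 3} < 1.
$$
Since $q_N(0) = 1$, it follows that $Y_N = |f_N(x_N)|$ for some $x_N \in [0, N^\theta]$. By Theorem~\ref{Th_Growth},
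\begin{equation} \label{fNGrowth}
  |f_N(z)| \le Y_N e^{(1 + o(1)) |\im z|} \quad \text{for } |z| \le N^\theta + 2.
\end{equation}
Cauchy's estimate gives $|f_N'| \le 8 Y_N$ on $[0, N^\theta + 1]$. Hence $|f_N| \ge Y_N / 2$ on $[x_N, x_N + 1/16]$. By
\eqref{NuLocal} and the inequality $\gamma > 1$, this interval has $\nu_N$-measure at least $b_n 16^{-\gamma} - o(1)$.
Therefore $Y_N^2 \le C \int f_N^2 \, d\nu_N \le C$.

Now \eqref{fNGrowth} shows that $\{ f_N \}$ is a normal family, all limits of which belong to $\mathcal{F}$. Choose a
subsequence along which $y_N \to \liminf y_N$ and $f_N \to f$. By \eqref{NuLocal},
$\liminf y_N \ge b_n \int_0^r f^2 \, d(x^\gamma)$ for every $r > 0$. Letting $r \to \infty$ and using \eqref{Hankel}, we
obtain $\liminf y_N \ge b_n m_\gamma$.

For the unit square, $\gamma = 4$, $b_2 = 1 / (4 \pi)$ and $\rho = 1 / (2 \pi)$.
\end{proof}

\begin{remark}
The torsion function belongs to $M^{n,2}_0(\Omega)$ if and only if $\sum_{k \in \K^n} |\omega|^{-4} < \infty$, that is,
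if and only if $n \le 3$. For $n \ge 4$ the transformed problem of \cite{Dolgopolik} thus has no solution.
Theorem~\ref{Th_Torsion} shows that the iterates nevertheless converge to $u^*$ in $W^{1,2}(\Omega)$, and gives the
exact rate.
\end{remark}

\subsection{More General Functionals}
\label{Sec_General}

Let $\K = \mathbb{N}$ again, and consider the form
$$
  \mathcal{B}(u, u) = \int_\Omega \Big( \sum_{i, j = 1}^n a_{ij}(x) D_i u D_j u + a_0(x) u^2 \Big) dx.
$$
We assume that all coefficients belong to $L_\infty(\Omega)$, that $a_0 \ge 0$, and that the matrix $(a_{ij})$ is
symmetric and uniformly positive definite. The eigenfunctions are no longer explicit, but
Theorem~\ref{Th_Construction} does not need them.

\begin{theorem} \label{Th_General}
The following statements hold.
\begin{enumerate}
\item If all the diagonal coefficients $a_{ii}$ are constant, then $\mathcal{E}_N = O((N \ln N)^{-2})$.

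\item If $(a_{ij})$ is the identity matrix, then $\limsup 2 \tau_N^2 \mathcal{E}_N \le 1$ for every $a_0$.

\item If some $a_{ii}$ is a nonconstant continuous function of $x_i$ alone, then
$c N^{-2} \le \mathcal{E}_N \le C N^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $i \ne j$ and $v, \widetilde{v} \in L_0$. The function $D_i T v$ is obtained by integrating $v$ in all variables
except the $i$th. By Fubini's theorem,
$$
  \int_\Omega a_{ij} (D_i T v) (D_j T \widetilde{v}) \, dx
  = \int_\Omega \int_\Omega \mathcal{K}(y, z) v(y) \widetilde{v}(z) \, dy \, dz.
$$
To obtain $\mathcal{K}(y, z)$ one multiplies $a_{ij}(x)$ by an indicator function, sets $x_i = y_i$ and $x_j = z_j$, and
integrates in the remaining variables $x_l$. Thus $\mathcal{K}$ is bounded, and each off-diagonal term defines a
Hilbert--Schmidt operator on $\cH$.

The operator defined by $a_0$ is nonnegative and is dominated by a multiple of the diagonal operator with entries
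$(k_1 \dots k_n)^{-2}$. It therefore has $O(\eps^{-1/2} \ln^{n - 1} (1 / \eps))$ eigenvalues greater than $\eps$. In
particular, it is Hilbert--Schmidt as well.

We prove the first two statements together. Rescaling the coordinates changes $\mathcal{E}_N$ by a constant factor, so
we may assume that $a_{ii} = 1$. Let $A_0$ be the operator of problem \eqref{Problem}. Put $\varkappa = 2$ in the first
case and $\varkappa = 1/2$ in the second, and fix $\eta \in (0, 1/3)$. Replace by zero the eigenvalues of $A_0$ outside
$U(\eps / 2, \eta)$, and the eigenvalues of $A - A_0$ of modulus greater than $\eps / 2$. Let $A'$ be the sum of the two
resulting operators. By Lemma~\ref{Lm_Count} and the estimates above,
$$
  r := \operatorname{rank} (A - A') = O(\eps^{- \varkappa - (n - 1) \eta}).
$$
The spectrum of $A'$ lies within distance $\eps / 2$ of $U(\eps / 2, \eta)$. For small $\eps$ it therefore misses the
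$O(\eps^{-\eta})$ open intervals that form $[0, \infty) \setminus U(\eps, \eta)$. A self-adjoint perturbation of rank
$r$ creates at most $r$ points of spectrum in each of them \cite[Chapter~9]{BirSol}. Hence $\spec A$ clusters with
exponent $\varkappa$. Proposition~\ref{Prp_Minimax}, Theorem~\ref{Th_Construction} and \eqref{Smoothing} with
$f(z) = z^{-1} \sin z$ give $\limsup 2 \tau_N^2 \mathcal{E}_N \le 4 \varkappa^2$, as required.

In the third statement let $i = 1$. Fix $y \in (0, \ell_1)$ and $m \in \mathbb{N}$, and choose $k_2, \ldots, k_n$ with
product $m$. Put
$$
  w_l(x) = \psi_l(x_1) \prod_{j \ge 2} \sin \omega_j x_j,
$$
where $\psi_l \in C_0^\infty(0, \ell_1)$, $\| \psi_l' \|_2 = 1$, and the supports of $\psi_l$ shrink to $y$. The
functions $w_l$ have constant norm in $\cH$ and tend to zero weakly. Moreover, $w_l \to 0$ and $D_j w_l \to 0$ in
$L_2(\Omega)$ for $j \ge 2$. Since the off-diagonal terms define compact operators, uniformly for $\| h \|_{\cH} \le 1$
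we have
$$
  \mathcal{B}(w_l, h) = a_{11}(y) \int_\Omega D_1 w_l D_1 h \, dx + o(1)
  = \frac{a_{11}(y)}{(h_1 m)^2} \langle w_l, h \rangle_{\cH} + o(1).
$$
The last equality follows by integration by parts in $x_2, \ldots, x_n$. Thus $a_{11}(y) (h_1 m)^{-2} \in \spec A$. The
range of $a_{11}$ is a nondegenerate interval, so these numbers cover $(0, \delta]$ for some $\delta > 0$. It remains
to apply Proposition~\ref{Prp_Minimax} and the classical identity
$\min_{p \in \mathcal{P}_N} \max_{[0, b]} \lambda p(\lambda)^2 = b (2N + 1)^{-2}$ with $b = \delta$ and $b = \| A \|$.
\end{proof}

\section{Conclusion}

For the Dirichlet integral, the best gradient method in $M^{n,2}_0(\Omega)$ needs of order
$\eps^{-1/2} / \ln (1 / \eps)$ steps to guarantee accuracy $\eps$. This saves a logarithm over the general estimate,
and no choice of step sizes or momentum parameters can save more.

\subsection{Scope of the Results}

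All the statements concern exact arithmetic in the infinite dimensional problem. We have proved no remainder estimates,
and the asymptotic regime may set in slowly. Problem \eqref{Problem} itself can of course be solved by Fourier series.
It serves here as the model on which the method of \cite{Dolgopolik} can be analysed exactly.

\subsection{Directions of Future Research}

\begin{itemize}
\item The first two statements of Theorem~\ref{Th_General} are only upper bounds. Is the constant of
Theorem~\ref{Th_Worst} exact for all smooth coefficients with $a_{ii} = 1$?

\item Theorem~\ref{Th_General} decides whether there is an acceleration when each $a_{ii}$ is a continuous function of
$x_i$. It would be interesting to characterize the acceleration for arbitrary diagonal coefficients.

\item Is there a method that retains the logarithm for the convex functional
$\int_\Omega (\frac12 |\nabla u|^2 + F(x, u)) \, dx$ with bounded $F_{uu} \ge 0$? All of its Hessians are covered by
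the second statement of Theorem~\ref{Th_General}.
\end{itemize}

\end{document}
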